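\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Exact LU and Toeplitz decompositions]{Exact LU and Toeplitz decompositions\\ of a homeomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every invertible matrix is a product of three triangular matrices. We prove a nonlinear counterpart. If $n\neq 2,4$, then every homeomorphism $f:\R^n\to\R^n$ can be written as $f=L_1U_1\cdots L_rU_r$, where the $L_i$ are lower triangular homeomorphisms, the $U_i$ are upper triangular homeomorphisms, and $r$ is bounded by a polynomial in $n$. The equality is exact, holds on all of $\R^n$, and needs no regularity of $f$. In dimensions two and four there are homeomorphisms with no such decomposition of any length. A consequence is a Kolmogorov--Arnold theorem for invertible maps. For $n\ne2,4$, every homeomorphism is, on any compact set, exactly a neural network of width $n+2$ whose depth depends only on $n$. Its weight matrices alternate between one fixed lower triangular and one fixed upper triangular Toeplitz matrix, and only its activations depend on $f$.
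\end{abstract}
\maketitle

\section{Introduction}

Theorems that build a complicated map out of simple layers come in two kinds:
\begin{enumerate}[\upshape (i)]
\item \emph{approximation theorems:} the error is arbitrarily small and the size of the network is unbounded;
\item \emph{representation theorems:} the error is zero and the size depends only on the dimension.
\end{enumerate}
Our starting point is a result of the first kind.

\begin{theorem}[Liu, Jiao, and Lim \cite{LJL}]\label{thm:LJL}
Let $\sigma$ be uniformly continuous, nonpolynomial, and continuously differentiable with nonzero derivative at some point. On a compact set, every continuous $f:\R^n\to\R^m$ is a uniform limit of $\sigma$-activated networks of width $m+n+1$ whose weight matrices are alternately upper and lower triangular. The same holds with Toeplitz weight matrices.
\end{theorem}

The model for the second kind is Kolmogorov's superposition theorem, which we quote with monotone inner functions.

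\begin{theorem}[Kolmogorov \cite{Kol}; see {\cite[Chapter~11]{Lor}}]\label{thm:kol}
On a cube in $\R^n$, every continuous real function can be written as $\sum_{q=0}^{2n}\Phi_q\bigl(\sum_{p=1}^n\psi_{pq}(x_p)\bigr)$, with $\Phi_q$ continuous and $\psi_{pq}$ continuous and strictly increasing.
\end{theorem}

Theorem~\ref{thm:LJL} was proposed as the beginning of a theory of matrix decompositions for continuous maps. It differs from a matrix decomposition in three ways. There is an error, the number of factors is unbounded, and the factors act on a larger space. We will show that for invertible maps all three differences can be removed at once.

Call a homeomorphism of $\R^n$ \emph{lower triangular} if its $i$th component depends only on $x_1,\dots,x_i$ and is a homeomorphism of $\R$ as a function of $x_i$. Define \emph{upper triangular} in the same way with $x_i,\dots,x_n$. Our main result, Theorem~\ref{thm:main}, is that for $n\neq2,4$, every homeomorphism $f$ of $\R^n$ has a decomposition
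\begin{equation}\label{eq:LU}
f=L_1U_1L_2U_2\cdots L_rU_r
\end{equation}
into lower and upper triangular homeomorphisms, with $r$ depending only on $n$. The map $f$ may be nowhere differentiable and may behave arbitrarily at infinity. Both excluded dimensions are true exceptions, so this determines all $n$ for which \eqref{eq:LU} holds. We then deduce an exact, bounded-depth counterpart of Theorem~\ref{thm:LJL} for homeomorphisms, with width $n+2$ in place of $2n+1$. As in Theorem~\ref{thm:kol}, the price is that the activations depend on $f$.

The proof first obtains \eqref{eq:LU} up to an arbitrarily small error. Removing the error is the main difficulty, since each correction would ordinarily cost new factors and infinitely many corrections are needed. We show that old factors can be reused. After a small perturbation of any sufficiently long product, every point of a given compact set passes through a long run of factors that are translations near it. Any small enough correction can then be approximated by altering these runs. A Baire category argument converts this into exact equality.

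We review earlier work in Section~\ref{sec:prior} and fix notation in Section~\ref{sec:not}. Section~\ref{sec:main} proves \eqref{eq:LU}, Section~\ref{sec:net} treats neural networks, and Section~\ref{sec:exc} treats dimensions two and four.

\subsection{Prior works}\label{sec:prior}

Four lines of work are relevant. We know of no earlier exact decomposition of arbitrary homeomorphisms into triangular ones in any dimension $n\ge3$, with or without a bound on the length.

\subsubsection*{Products of triangular matrices:} Three triangular factors suffice for any square matrix \cite{NDS}. Vaserstein \cite{Vas} obtained factorizations of bounded length for null-homotopic matrices depending continuously on finitely many parameters.

\subsubsection*{Maps that change one coordinate:} In Problem~20 of the Scottish Book \cite{Sco}, Ulam asked whether homeomorphisms can be approximated by compositions of homeomorphisms that each change one coordinate. Eggleston \cite{Egg} treated the plane. For $n\neq2,4$, Theorem~\ref{thm:main} replaces approximation by equality.

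\subsubsection*{Invertible and narrow networks:} Teshima et al.\ \cite{Tes} wrote a diffeomorphism, on a compact set, as a product of affine maps and single-coordinate maps, with the length depending on the diffeomorphism. Hwang \cite{Hwa} used this to approximate diffeomorphisms by networks of width $n$ and unbounded depth. Koehler, Mehta, and Risteski \cite{KMR} obtained bounded depth for linear maps, for distributions in Wasserstein distance, and for maps padded with $n$ extra coordinates.

\subsubsection*{Methods:} We borrow the commutator trick of Anderson \cite{And} and of Burago, Ivanov, and Polterovich \cite{BIP}, the shifted families of cubes of Kolmogorov \cite{Kol}, and the stretching across dual skeleta of Stallings \cite{Sta}. The use of category is in the spirit of Kahane's proof of Theorem~\ref{thm:kol} \cite{Kah}.

\subsection{Notations and conventions}\label{sec:not}

Juxtaposition denotes composition. We write $\cH$ for the group of orientation-preserving homeomorphisms of $\R^n$ with the topology of uniform convergence on compact sets. It is a Polish group, and limits of maps are taken in this topology. Diffeomorphisms are $C^\infty$ and preserve orientation. The support $\supp g$ is the closure of $\{x:g(x)\neq x\}$. We often use the fact that $AgA^{-1}$ depends only on $g$ and the restriction of $A$ to $\supp g$.

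An \emph{elementary map of type $i$} is an element of $\cH$ that changes only $x_i$; it is increasing in $x_i$. A linear elementary map is a \emph{row operation}. A \emph{diagonal map} applies an increasing homeomorphism of $\R$ to each coordinate. An \emph{axial flow} is a time-$t$ map of a smooth compactly supported vector field parallel to a coordinate axis.

A \emph{word} is a product of elementary maps, and a \emph{sweep} is a word $E_n\cdots E_1$ with $E_i$ of type $i$. A word is \emph{short} if its length is bounded by a polynomial in $n$ that is independent of all other data. The polynomial may change from one statement to the next. By inserting identity factors, a word of length $l$ can be written as $l$ sweeps. Hence short words whose factors are supported in disjoint sets, one set for each word, merge into a single short word.

A \emph{box} is a product of intervals, possibly unbounded. A \emph{$k$-flat} is a translate of a $k$-dimensional coordinate subspace. The submatrix of $M$ with rows $I$ and columns $J$ is $M_{IJ}$.

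\section{LU decomposition of a homeomorphism}\label{sec:main}

We begin with diffeomorphisms, deduce an approximate decomposition of homeomorphisms, and then remove the error. Until Theorem~\ref{thm:main} we assume $n\ge3$.

\subsection{Conjugates of axial flows}\label{sec:smooth}

The aim here is to show that every smooth conjugate of an axial flow is a short word. Words in this subsection have smooth, compactly supported factors. When a factor matters only near a compact set, we cut it off without comment, using part (iii) below.

\begin{lemma}[Basic constructions]\label{lem:basic}\leavevmode
\begin{enumerate}[\upshape (i)]
\item Multiplication is a diffeomorphism from the sweeps of row operations onto the matrices with positive leading principal minors. Every matrix of positive determinant is a product of four such matrices.
\item Let $g:\R^n\to\R^n$ be smooth and equal to the identity off a compact set. If its Jacobian has positive leading principal minors everywhere, then $g$ is a sweep.
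\item An elementary diffeomorphism agrees near any compact set with a compactly supported one. Every elementary map is a limit of such diffeomorphisms of the same type.
\item For $\rho>0$, the space $\R^d$ has a cover with positive Lebesgue number by $d+1$ families of open cubes of side less than $\rho$. Each family is the $d$-fold product of a periodic family of intervals with disjoint closures.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) and (ii), let $G_j(x)=(g_1(x),\dots,g_j(x),x_{j+1},\dots,x_n)$. Its Jacobian determinant is the $j$th leading minor. So $G_j$ is a proper local diffeomorphism, hence a diffeomorphism, and the factors of $g$ are the maps $G_jG_{j-1}^{-1}$. A matrix with positive definite symmetric part has positive leading minors. Every rotation is the cube of such a matrix, so the polar decomposition gives the last claim in (i).

For (iii), the straight-line isotopy from the identity consists of elementary diffeomorphisms; cut off the vector field that generates it. To smooth an elementary map, mollify it and take a convex combination with the identity.

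For (iv) and $c=0,\dots,d$, remove from $\R$ the closed $\rho/(4d+4)$-neighborhood of $\rho(\Z+c/(d+1))$. Each coordinate of a point is removed for at most one $c$, so the families cover $\R^d$. Periodicity gives the Lebesgue number.
\end{proof}

\begin{lemma}[Conjugates of maps with small supports]\label{lem:small}
Let $F$ be a diffeomorphism and $X$ a compact set. There is $\delta>0$ such that $FSF^{-1}$ is a short word whenever $S$ is an elementary diffeomorphism supported in finitely many disjoint open boxes, each contained in $X$ and of diameter at most $\delta$.
\end{lemma}

\begin{proof}
Let $f=F^{-1}$. Near any point, $f$ is an affine map composed with a map tangent to the identity. By Lemma~\ref{lem:basic}(i) and (ii), it agrees there with a short word. By compactness there is $\rho>0$ with the following property. If $R$ is a cube of side less than $\rho$ that meets $F(X)$ and has center $p$, then some short word $w_R$ satisfies
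\[
w_R(y)=f(p+y)-f(p)\qquad\text{whenever } p+y\in R.
\]
Take the cover in Lemma~\ref{lem:basic}(iv), and choose $\delta$ so that $F$ maps each box into one of its cubes. Sorting the boxes by family gives $S=S_0\cdots S_n$. It suffices to treat one $S_c$.

For $\eta>0$ there is a diagonal diffeomorphism $\theta$ with $\theta(p+y)=p+\eta y$ on each cube $R$ of family $c$. Consider the rescaled words $p+\eta y\mapsto p+\eta w_R(y)$. For small $\eta$ their factors are supported in disjoint balls, so they merge into a short word $w$. With $A=w\theta$ we have
\[
AF(x)=p+\eta\bigl(x-f(p)\bigr),\qquad x\in f(R).
\]
Thus $S'=(AF)S_c(AF)^{-1}$ is elementary, and $FS_cF^{-1}=A^{-1}S'A$ is short.
\end{proof}

Write $x=(w,z)\in\R^{n-1}\times\R$, call $z$ the \emph{height}, and let $\Sigma=\{0\}\times[0,1]$.

\begin{lemma}[Germs along a segment]\label{lem:germ}
A diffeomorphism $\Phi$ that fixes $\Sigma$ pointwise agrees with a short word near any compact subset of $\{0\}\times(0,1)$.
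\end{lemma}

\begin{proof}
Along $\Sigma$ we have
\[
D\Phi(0,z)=\begin{bmatrix}M(z)&0\\ *&1\end{bmatrix},\qquad \det M(z)>0.
\]
Suppose first that $M=I$, so that $\Phi(x)-x=(O(|w|^2),O(|w|))$ for $0\le z\le1$. Let $\chi_1$ be a bump function equal to $1$ near $0$. Let $\chi_2$ be supported in $(0,1)$ and equal to $1$ near the given heights. The map $x+\chi_1(w/\varepsilon)\chi_2(z)(\Phi(x)-x)$ has Jacobian
\[
\begin{bmatrix}I+O(\varepsilon)&O(\varepsilon)\\ O(1)&1+O(\varepsilon)\end{bmatrix},
\]
so it is a sweep for small $\varepsilon$.

The path $M$ is multiplicative under composition. It therefore suffices to realize every smooth path $M$ by a short word fixing $\Sigma$. Paths with positive leading minors are realized by $(w,z)\mapsto(M(z)w,z)$. By the polar decomposition we may assume that $M(z)\in\operatorname{SO}(N)$, where $N=n-1$.

If $N\ge3$, the curve $M(z)e_N$ misses a point of the sphere. After a constant rotation, that point is $-e_N$. The planar rotation taking $M(z)e_N$ to $e_N$ then has a smooth cube root with positive leading minors. This reduces $N$ by one, so we are left with $N=2$.

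Identify $\R^2$ with $\mathbb{C}$ and let $M(z)$ be multiplication by $e^{-2\mathrm{i}\alpha(z)}$. For large $\lambda$, put $c(z)=e^{\lambda z+\mathrm{i}\alpha(z)}$. Let $g$ be smooth and equal to $(2/\lambda)\log|w|$ for $|w|\ge1/2$. Apply in turn
\[
w\mapsto w+c(z),\qquad z\mapsto z-g(w),\qquad w\mapsto w-c(-z).
\]
These send $(0,z)$ to $(0,-z)$, and the $w$-block of the derivative is
\[
\xi\mapsto\xi-c'(z)\,\frac2\lambda\operatorname{Re}\frac{\xi}{c(z)}=-e^{2\mathrm{i}\alpha(z)}\bar\xi+O(|\xi|/\lambda).
\]
Following this with the rotation $(w,z)\mapsto(-\bar w,-z)$ realizes $M+O(1/\lambda)$. The remaining factor is close to $I$, so it has positive leading minors.
\end{proof}

An \emph{arc} is a smooth embedding $\gamma:[0,1]\to\R^n$. It is \emph{straightenable} if $A\gamma(t)=(0,t)$ for some short word $A$.

Every arc of nondecreasing height is straightenable. To see this, choose a compactly supported smooth $g$ with $g(\gamma(t))=t$. For small $\varepsilon$, the elementary map $z\mapsto z+\varepsilon g(x)$ gives the height a positive derivative. Reparametrize $z$ so that the height is $t$, and then subtract a function of $z$ from $w$.

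\begin{lemma}[From arcs to flows]\label{lem:flow}
Let $F$ be a diffeomorphism such that $F\gamma$ is straightenable for every arc $\gamma$ of nondecreasing height. Then $FTF^{-1}$ is a short word for every axial flow $T$ of type $1$.
\end{lemma}

\begin{proof}
Take $\delta$ from Lemma~\ref{lem:small} for a large box around $\supp T$. Cover the space of the variables $(x_2,\dots,x_n)$ by $n$ families of cubes, as in Lemma~\ref{lem:basic}(iv), with $\rho$ much smaller than $\delta$. Multiplying the vector field of $T$ by a partition of unity in these variables splits $T$ into $n$ commuting flows. So we may assume that
\[
\supp T\subseteq J\times\textstyle\bigcup_a Q_a,
\]
where $J$ is a compact interval and the $Q_a$ are finitely many disjoint open cubes with centers $q_a$.

Order the $q_a$ lexicographically, last coordinate first. Extend the segments $J\times\{q_a\}$, join consecutive ones by straight segments at alternate ends, and round the corners. This gives an arc $\gamma$ of nondecreasing height containing all the $J\times\{q_a\}$ in its interior. Let $A_0$ and $A_1$ straighten $\gamma$ and $F\gamma$. Lemma~\ref{lem:germ}, applied to $A_1FA_0^{-1}$, shows that $F$ agrees with a short word $A$ on a neighborhood $V$ of these segments.

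Next we squeeze $\supp T$ into $V$. Cover $J$ by two families of disjoint small open intervals $J'$. For each family and each $j\ge2$, take the vector field that equals $-\chi(x)(x_j-q_{a,j})\partial_j$ on each box $J'\times Q_a$. Here $\chi\ge0$ is a bump function equal to $1$ on a slightly smaller box. Running these $2(n-1)$ flows for a long time gives a short word $S$ with $S(\supp T)\subseteq V$.

By Lemma~\ref{lem:small}, $G=FSF^{-1}$ is short, however long the flows are run. Since $STS^{-1}$ is supported in $V$,
\[
FTF^{-1}=G^{-1}F(STS^{-1})F^{-1}G=G^{-1}A(STS^{-1})A^{-1}G.\qedhere
\]
\end{proof}

\begin{lemma}[Straightening arcs]\label{lem:arc}
Every arc is straightenable.
\end{lemma}

\begin{proof}
Write $\gamma=(c,h)$, where $h$ is the height. If $n\ge4$, a generic linear change of coordinates makes $c$ an embedding. Adding a function of $w$ to $z$ then makes the height equal to $t$, and we are done.

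Now let $n=3$. We first claim that a compactly supported, height-preserving diffeomorphism $F$ agrees with a short word near any compact set $X$. Such an $F$ satisfies the hypothesis of Lemma~\ref{lem:flow}. Choose an axial flow $T$ of type $1$ such that $T^{-1}(X)$ misses $\supp F$. Then $F=(FTF^{-1})T^{-1}$ near $X$, which proves the claim.

After a generic linear change, $c$ is an immersion with finitely many transverse double points, none at an endpoint. Let
\[
h_*(t)=e^{-\vartheta(t)}\sin\vartheta(t),\qquad \vartheta(0)=\pi/2,\quad\vartheta'>0.
\]
Choose $\vartheta$ so that, at each double point, $h_*$ is positive on the upper branch and negative on the lower branch. There is a smooth function $e(w,z)$ with $\partial_ze>0$, equal to $z$ for large $|z|$, and satisfying $e\circ\gamma=h_*$. Indeed, such functions exist locally in $w$, because the order of the branches is respected, and they can be patched by a partition of unity in $w$. So we may assume that $h=h_*$.

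The arc $\gamma_*(t)=(t,0,h_*(t))$ is straightenable. By the claim, it suffices to carry $\gamma$ to $\gamma_*$ by a compactly supported, height-preserving diffeomorphism. Any isotopy of a subarc that fixes the height of each point extends to an isotopy of such diffeomorphisms: extend its horizontal velocity field.

Let $0=t_0<t_1<\dots<t_m=1$ be the endpoints and the critical points of $h_*$. The oscillations of $h_*$ are nested. For $t\in(t_j,t_{j+1}]$, the value $h_*(t)$ is interior to the range of $h_*$ on every earlier interval $[t_i,t_{i+1}]$.

Suppose that $\gamma=\gamma_*$ on $[0,t_j]$ for some $j\ge1$. The two arcs are $C^1$-close just beyond $t_j$, so a linear isotopy of that subarc makes them agree on $[0,t_j+2\eta]$ for some $\eta>0$. For $t\in[t_j+\eta,t_{j+1}]$, the plane at height $h_*(t)$ meets $\gamma([0,t_j])$ transversely in exactly $j$ points. The resulting punctured planes form a trivial bundle over this interval. The two arcs are sections of it that agree near the left end. They are therefore homotopic through sections, with the homotopy constant near that end.

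A small perturbation of the homotopy keeps the horizontal derivative at $t_{j+1}$ nonzero, since its vanishing has codimension two. We obtain an isotopy of $\gamma|_{[0,t_{j+1}]}$ to $\gamma_*|_{[0,t_{j+1}]}$ that fixes heights. For $j=0$ the same argument applies with no punctures and no condition at the left end. Induction on $j$ finishes the proof.
\end{proof}

Lemmas~\ref{lem:flow} and~\ref{lem:arc} and a permutation of coordinates give the following.

\begin{corollary}[Conjugates of axial flows]\label{cor:conj}
For every diffeomorphism $F$ and every axial flow $T$, the map $FTF^{-1}$ is a short word with compactly supported factors.
\end{corollary}

\subsection{Approximate decomposition}\label{sec:approx}

We use two classical facts from topology.

\begin{theorem}[Munkres \cite{Mun} for $n\le3$; Connell \cite{Con} and Kirby \cite{Kir} for $n\ge5$; see also \cite{Mul}]\label{thm:dense}
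If $n\neq4$, the diffeomorphisms are dense in $\cH$.
\end{theorem}

\begin{theorem}[Edwards and Kirby {\cite[Theorem~5.1 and the proof of Corollary~1.3]{EK}}]\label{thm:frag}
Let $V_1,\dots,V_N$ be open sets covering a compact set $X\subseteq\R^n$. Every $h$ in some neighborhood of the identity in $\cH$ can be written as $h=h_N\cdots h_1h_0$. Here $h_0$ is the identity on $X$, and $h_i$ has compact support in $V_i$ for $i\ge1$.
\end{theorem}

From now until Theorem~\ref{thm:main} we also assume $n\neq4$.

\begin{lemma}[Approximation with controlled supports]\label{lem:approx}
Let $h\in\cH$.
\begin{enumerate}[\upshape (i)]
\item If $h$ has compact support in an open box, then it is a limit of short words whose factors have compact support in that box.
\item Let $B=[-b,b]^n$. If $h$ is the identity on $3B$, then it is a limit of short words whose factors are the identity on $B$.
\item In all cases, $h$ is a limit of short words.
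\end{enumerate}
\end{lemma}

\begin{proof}
(i) Identify the box with $\R^n$ coordinatewise. There is a product $T$ of $n$ axial flows that shrinks $\supp h$ into an arbitrarily small ball. Then $Th^{-1}T^{-1}$ is uniformly close to the identity, so $(hTh^{-1})T^{-1}$ is uniformly close to $h$.

By Theorem~\ref{thm:dense}, $hTh^{-1}$ is a uniform limit of maps $gTg^{-1}$ with $g$ a diffeomorphism, all supported in a fixed compact set. These are short by Corollary~\ref{cor:conj}.

(iii) By the disc theorem \cite{Pal}, a diffeomorphism agrees on any compact set with a compactly supported one. Now apply Theorem~\ref{thm:dense} and (i).

(ii) Fix a large cube $X$ centered at $0$. Let $\chi\ge0$ have compact support disjoint from $2B$ and equal $1$ on $X\setminus3B$. Long-time flows of the fields $\chi(x)x_j\partial_j$ give a product $T=T_1\cdots T_n$ with $T^{-1}(X)\subseteq3B$. Then $h=(hTh^{-1})T^{-1}$ on $X$. It therefore suffices to approximate each $gT_jg^{-1}$ in the required way, where $g$ is a diffeomorphism close to $h$. The support of this map misses $2B$.

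Let $R_a=\{te_a:t\ge b\}$ for $a=1,2,3$. Compose $g$ with a generic linear map near the identity. Then no line parallel to an axis meets all three curves $g^{-1}(R_a)$, because that would impose $2(n-1)>3$ conditions on three parameters. A partition of unity in the variables other than $x_j$ now splits $gT_jg^{-1}$ into three maps. Each has compact support disjoint from $2B\cup R_a$ for some $a$.

Let $u$ be one of them, say with $a=1$, and write $x=(x_1,x')$. First multiply $x'$ by a function of $x_1$ that is at least $1$, equals $1$ for $x_1\le b$, and is large for $x_1\ge2b$. After this, every point of the support with $x_1\ge-2b$ has $\lVert x'\rVert_\infty>2b$. Next subtract from $x_1$ a nonnegative function of $x'$ that vanishes for $\lVert x'\rVert_\infty\le b$ and is large for $\lVert x'\rVert_\infty\ge2b$.

These two steps form a short word $v$ whose factors are the identity on $B$. The map $vuv^{-1}$ has compact support in the box $\{x_1<-b\}$, so (i) applies to it.
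\end{proof}

\subsection{Exact decomposition}\label{sec:exact}

We will make some factors of a word into translations near chosen points. The next lemma allows this to be done without destroying a transversality condition.

\begin{lemma}[Emptying the middle of a product]\label{lem:steer}
Consider sequences of row operations forming $l+4$ sweeps, and let $M$ denote the product of such a sequence. Let $I,J\subseteq\{1,\dots,n\}$ have $k$ elements each. Any sequence with $\det M_{IJ}\neq0$ can be joined, by a smooth path along which $\det M_{IJ}\neq0$, to a sequence whose middle $l$ sweeps consist of identity matrices.
\end{lemma}

\begin{proof}
The sequences form an open convex set, so the cases $k=0$ and $k=n$ are trivial.

Let $1\le k\le n-2$ and $i=\max I$. Let $a$ be the $i$th row of the last operation of type $i$, and let $N$ be the product of all the operations before it. Later operations do not affect the rows in $I$, so
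\[
\det M_{IJ}=a_i\det N_{IJ}+\sum_{j\notin I}\pm\, a_j\det N_{I_jJ},\qquad I_j=(I\setminus\{i\})\cup\{j\}.
\]
Call $N$ \emph{bad} if all the minors $\det N_{I_jJ}$ vanish. These are at least two distinct irreducible polynomials, so the bad matrices have codimension at least two.

By Lemma~\ref{lem:basic}(i), $N$ depends submersively on the second-to-last sweep, whatever the other operations are. Hence the sequences of earlier operations with $N$ not bad form a connected, dense, open set. This set contains a sequence whose middle sweeps are trivial. After a small initial move, we may follow a path in this set to that sequence.

At each time, the rows $a$ with $a_i>0$ that give $\det M_{IJ}$ its original sign form a nonempty open convex set. A partition of unity in time selects $a$ along the path, starting from its given value.

For $k=n-1$, use Jacobi's identity $\det M_{IJ}=\pm\det M\cdot\det(M^{-1})_{J^cI^c}$. Apply the case $k=1$ to the inverse sequence, numbering the coordinates in reverse.
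\end{proof}

Fix $m$, polynomial in $n$, such that every word in Lemma~\ref{lem:approx} can be written as $m$ sweeps. A \emph{stage} is a sequence of $(n+1)m+4$ sweeps followed by a diagonal map. Its \emph{core} consists of the middle $(n+1)m$ sweeps.

When a point is passed through a sequence of stages, we say that it is \emph{idle} in a stage if every factor in the core of that stage is a translation near the point at which it is evaluated. This is an open condition. The following lemma is the key step of the article.

\begin{lemma}[Making every point idle]\label{lem:idle}
Let $0\le k\le n$, and let $Y$ be a compact subset of a finite union of $k$-flats. Any sequence of $k+1$ stages with smooth factors has an arbitrarily small perturbation for which every point of $Y$ is idle in some stage.
\end{lemma}

\begin{proof}
We use induction on $k$. Let $E$ be the product of the elementary factors $E_1,E_2,\dots$ of the first stage, and let $\theta_0$ be its diagonal factor. For small $\delta>0$ and $s\in\R^n$, call $s_i+\delta\Z$ the \emph{cuts} of the $i$th coordinate.

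By Sard's theorem, a generic $s$ has the following properties. No point of $E(Y)$ has more than $k$ coordinates in the cuts, and the set
\[
Z=\{p\in Y: E(p)\text{ has }k\text{ coordinates in the cuts}\}
\]
is finite. Each $p\in Z$ lies on only one of the flats. If that flat has directions $J$ and the cut coordinates of $E(p)$ are $I$, then $\det DE(p)_{IJ}\neq0$.

\smallskip\noindent\emph{Step 1: making $Z$ idle.} Fix $p\in Z$, put $p_0=p$ and $p_j=E_j(p_{j-1})$, and write
\[
E_j(p_{j-1}+\xi)=p_j+A_j\xi+r_j(\xi),\qquad r_j(\xi)=O(|\xi|^2).
\]
The $A_j$ are row operations. Let $A_j(t)$, $0\le t\le1$, be the path from Lemma~\ref{lem:steer}, and let $M(t)$ be its product. For small $\varepsilon>0$, choose a smooth $\tau:[0,\infty)\to[0,1]$ with
\[
\tau=1\text{ near }0,\qquad\tau(u)=0\text{ for }u\ge\varepsilon,\qquad u|\tau'(u)|\le\varepsilon.
\]
This is possible because $\int_0^\varepsilon du/u=\infty$. Define
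\[
E_j'(p_{j-1}+\xi)=p_j+A_j\bigl(\tau(|\xi|)\bigr)\xi+\bigl(1-\tau(|\xi|)\bigr)r_j(\xi).
\]
This map changes the same coordinate as $E_j$ and equals $E_j$ for $|\xi|\ge\varepsilon$. For $|\xi|\le\varepsilon$ its Jacobian is $A_j(\tau(|\xi|))+O(\varepsilon)$. So it is an elementary diffeomorphism within $O(\varepsilon)$ of $E_j$.

Make these changes for all $p\in Z$ at once; for each $j$ they take place in disjoint balls. Let $E'$ be the new product. Every point of $Z$ is now idle in the first stage.

We check that $Z$ has not grown. Outside $O(\varepsilon)$-neighborhoods of the points of $Z$ we have $E'=E$. Inside the neighborhood of $p$, the successive images of $p+\xi$ are at distances from the $p_j$ that are comparable to $|\xi|$. The corresponding values of $\tau$ therefore differ by $O(\varepsilon)$, and
\[
E'(p+\xi)=E(p)+M\bigl(\tau(|\xi|)\bigr)\xi+O(\varepsilon|\xi|).
\]
The matrices $M(t)_{IJ}$ are uniformly invertible. If $\xi\neq0$ lies in the directions $J$, then the $I$-coordinates of $E'(p+\xi)$ are close to those of $E(p)$ but not all equal to them. The other coordinates stay off the cuts. Hence every point of $E'(Y\setminus Z)$ has at most $k-1$ coordinates in the cuts.

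If $k=0$, then $Z=Y$ and we are done.

\smallskip\noindent\emph{Step 2: pushing the rest toward lower-dimensional flats.} Let $O$ be the open set of points idle in the first stage, and let $Y'=E'(Y\setminus O)$. This set is compact. So there is $\eta>0$ such that each point of $Y'$ has at most $k-1$ coordinates within $\eta$ of the cuts.

Take a closed box containing the points whose coordinates are within $\delta$ of those of a point of $Y'$. Let $K$ be the set of points in this box with at least $n-k+1$ coordinates at midpoints between consecutive cuts. Then $\theta_0(K)$ is a compact subset of finitely many $(k-1)$-flats. By induction, we can perturb the remaining $k$ stages so that every point of some neighborhood $O'$ of $\theta_0(K)$ is idle in one of them.

Let $\theta$ be a diagonal map that fixes the cuts and moves every number at distance at least $\eta$ from the cuts very close to the midpoint of its interval. We can arrange that $\theta_0\theta(Y')\subseteq O'$. However thin $O'$ may be, $\theta$ moves each coordinate by less than $\delta$. Replacing $\theta_0$ by $\theta_0\theta$ completes the induction.
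\end{proof}

Let $\cP$ be the space of sequences consisting of $m$ sweeps, called the \emph{entrance}, followed by $n+1$ stages. The factors are arbitrary elementary or diagonal homeomorphisms. As a finite product of closed subgroups of $\cH$, this is a Polish space. Let $\pi:\cP\to\cH$ be the product map.

\begin{lemma}[Absorbing corrections]\label{lem:open}
For every nonempty open $\cU\subseteq\cP$, the closure of $\pi(\cU)$ has nonempty interior.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(iii), $\cU$ contains a sequence with smooth factors whose entrance factors are compactly supported. Shrinking $\cU$, we may assume that membership in it depends only on the restrictions of the factors to a cube $B=[-b,b]^n$. We may also assume that $B$ contains the supports of these entrance factors.

Apply Lemma~\ref{lem:idle} with $k=n$ and $Y=3B$. We obtain a sequence in $\cU$, with product $W$, for which every point of $3B$ is idle in some stage. Hence $3B$ is covered by $n+1$ compact sets, each idle in one stage.

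Carry each of these compact sets forward to the start of the corresponding core. There, cover it by $n+1$ finite families of disjoint small open cubes, so small that all the factors of the core act on their successive images as translations. Divide the core into $n+1$ \emph{runs} of $m$ sweeps, assign one family to each run, and carry that family forward to the start of its run.

Number all the runs $1,\dots,N$ in order of application, where $N=(n+1)^2$. Let $\Gamma_i$ be the product of all the factors preceding run $i$. Let $C_i$ be the union of the disjoint cubes assigned to run $i$. The open sets $V_i=\Gamma_i^{-1}(C_i)$ cover $3B$.

Suppose that run $i$ has factors $E_1,\dots,E_{mn}$. Let $w_i=e_{mn}\cdots e_1$ consist of $m$ sweeps with factors supported in $C_i$. Replace each $E_j$ by
\begin{equation}\label{eq:absorb}
E_j\,\bigl(P_{j-1}e_jP_{j-1}^{-1}\bigr),\qquad\text{where } P_{j}=E_{j}\cdots E_1.
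\end{equation}
The map $P_{j-1}$ is a translation on each cube, so \eqref{eq:absorb} is elementary and of the same type as $E_j$. If the cubes are small enough, the sequence stays in $\cU$ for every choice of the $w_i$. The product of the run changes from $P_{mn}$ to $P_{mn}w_i$.

The same replacement inserts into the entrance any $m$ sweeps $w_0$ whose factors are the identity on $B$. These factors commute with the old entrance factors, and the restrictions to $B$ do not change. Thus $\pi(\cU)$ contains every map
\begin{equation}\label{eq:all}
W\,(\Gamma_N^{-1}w_N\Gamma_N)\cdots(\Gamma_1^{-1}w_1\Gamma_1)\,w_0.
\end{equation}

Now let $h$ be close to the identity, and write $h=h_N\cdots h_1h_0$ by Theorem~\ref{thm:frag} with $X=3B$. Apply Lemma~\ref{lem:approx}(i) in each cube of $C_i$ and merge the words. This shows that $\Gamma_ih_i\Gamma_i^{-1}$ is a limit of admissible $w_i$. By Lemma~\ref{lem:approx}(ii), $h_0$ is a limit of admissible $w_0$. So $Wh$ is a limit of maps of the form \eqref{eq:all}.
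\end{proof}

\begin{theorem}[LU decomposition of a homeomorphism]\label{thm:main}
For each $n\neq2,4$ there is an integer $r$, bounded by a polynomial in $n$, with the following properties.
\begin{enumerate}[\upshape (i)]
\item Every orientation-preserving homeomorphism of $\R^n$ is a product of at most $r$ homeomorphisms that each change only one coordinate.
\item Every homeomorphism of $\R^n$ equals $L_1U_1\cdots L_rU_r$ for some lower triangular homeomorphisms $L_i$ and upper triangular homeomorphisms $U_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $n=1$ is trivial, so let $n=3$ or $n\ge5$. Put $\mathcal{A}=\pi(\cP)$, a set of short words.

Suppose that $\mathcal{A}$ were covered by countably many closed nowhere dense sets. By Baire's theorem in $\cP$, the preimage of one of them would contain a nonempty open set. This contradicts Lemma~\ref{lem:open}, so $\mathcal{A}$ is not meager.

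As a continuous image of a Polish space, $\mathcal{A}$ has the Baire property \cite[Theorem~21.6]{Kec}. Pettis's theorem \cite[Theorem~9.9]{Kec} states that if a subset $\mathcal{A}$ of a topological group is nonmeager and has the Baire property, then $\mathcal{A}^{-1}\mathcal{A}$ contains a neighborhood of the identity.

Given $f\in\cH$, Lemma~\ref{lem:approx}(iii) provides a short word $w$ with $w^{-1}f$ in this neighborhood. Thus $f\in w\mathcal{A}^{-1}\mathcal{A}$, which proves (i).

Every elementary map is conjugate to a lower triangular one by a permutation matrix. A permutation matrix is a product of three triangular matrices \cite{NDS}. An orientation-reversing $f$ needs only an additional coordinate reflection. Enlarging $r$ gives (ii).
\end{proof}

\section{Exact decomposition by a structured neural network}\label{sec:net}

We now pass from triangular maps to triangular weight matrices. Let $L\in\R^{d\times d}$ have ones on the diagonal and subdiagonal and zeros elsewhere, and let $U$ be its transpose. Both matrices are triangular and Toeplitz.

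\begin{lemma}[Two fixed weight matrices]\label{lem:fixed}
There is an integer $s$, depending only on $d$, such that every invertible $d\times d$ matrix has the form $D_0LD_1UD_2\cdots LD_{2s-1}UD_{2s}$ with invertible diagonal matrices $D_j$.
\end{lemma}

\begin{proof}
Let $S_s$ be the set of these products. Conjugating $L$ or $U$ by a diagonal matrix gives its off-diagonal ones arbitrary nonzero values. So the closure of $S_1$ contains all diagonal matrices, and all matrices that add a multiple of one row to an adjacent row.

By Gaussian elimination, some $S_s$ is dense. Being semialgebraic, it contains a dense open set $O$. For invertible $A$, the sets $AO^{-1}$ and $O$ meet. Hence $A\in OO\subseteq S_{2s}$.
\end{proof}

By an \emph{activation} we now mean a map $\R^d\to\R^d$ that applies a continuous univariate function to each coordinate. As in Theorem~\ref{thm:kol}, the function may vary from neuron to neuron.

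\begin{corollary}[Exact neural LU and Toeplitz decomposition]\label{cor:net}
Let $d=n+2$ if $n\neq2,4$, and let $d=n+3$ otherwise. There is an integer $k$, depending only on $n$, with the following property. For every homeomorphism $f$ of $\R^n$ and every compact $\Omega\subseteq\R^n$, there are activations $\sigma_0,\dots,\sigma_{2k}$ on $\R^d$ such that
\[
(f(x),0)=\sigma_0\,L\,\sigma_1\,U\,\sigma_2\cdots L\,\sigma_{2k-1}\,U\,\sigma_{2k}\,(x,0)\qquad\text{for all }x\in\Omega.
\]
\end{corollary}

\begin{proof}
For $n=2,4$, replace $f$ by $f\times\mathrm{id}$ on $\R^{n+1}$. So assume $n\ne2,4$. Diagonal matrices can be absorbed into activations. By Theorem~\ref{thm:main} and Lemma~\ref{lem:fixed}, it suffices to compute one elementary map $E$ on a compact set, using a bounded number of activations and invertible matrices. The two spare neurons must return to zero afterward.

Use one spare neuron, initially zero, as scratch space. With it we can add any continuous function of $n$ neurons to the remaining neuron. For each of the $2n+1$ terms in Theorem~\ref{thm:kol}, proceed as follows:
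\begin{enumerate}[\upshape (a)]
\item apply the $\psi_{pq}$ to the $n$ neurons, and add their sum to the scratch neuron;
\item undo the $\psi_{pq}$, and apply $\Phi_q$ to the scratch neuron;
\item add the scratch neuron to the target, and reset it with the zero function.
\end{enumerate}

Let $E$ have type $i$. First add the $i$th component of $E(x)$ to the other spare neuron. All $n$ components of $E(x)$ are now present, so $x_i$ is a continuous function of $n$ neurons other than the $i$th. Subtract this function from the $i$th neuron, which makes it zero. Finally, swap it with the spare neuron. This copy-and-erase step is a one-coordinate version of the padding construction in \cite{KMR}.
\end{proof}

In particular, Theorem~\ref{thm:main} and Corollary~\ref{cor:net} apply when $f$ is itself an invertible neural network. The length of its decomposition does not depend on its original depth or size.

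\section{The exceptional dimensions}\label{sec:exc}

\begin{theorem}[Failure in dimensions two and four]\label{thm:fail}
For $n=2$ and $n=4$, some homeomorphism of $\R^n$ is not a finite product of triangular homeomorphisms.
\end{theorem}

\begin{proof}
A triangular homeomorphism is a product of $n$ elementary maps and some coordinate reflections. Conjugation by a coordinate reflection preserves elementary maps. So every finite product of triangular homeomorphisms is a word followed by reflections.

For $n=2$ we use a winding argument; compare \cite{Egg}. Suppose that a curve $\gamma(t)$ avoids a point $p$, and that a continuous choice of $\arg(\gamma(t)-p)$ is bounded. If $E$ is elementary, then $E(\gamma(t))-E(p)$ is never a negative multiple of $\gamma(t)-p$. The difference of their continuous arguments avoids $\pi+2\pi\Z$, so it is bounded. Thus words and reflections preserve boundedness of the argument. The homeomorphism $z\mapsto ze^{\mathrm{i}|z|^2}$ of $\mathbb{C}$ does not, as one sees from $p=0$ and $\gamma(t)=t$ for $t>0$.

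For $n=4$, Lemma~\ref{lem:basic}(iii) shows that every word is a limit of diffeomorphisms. Donaldson and Sullivan \cite[p.~183]{DS} showed that some topological embedding of the $4$-ball in $\R^4$ cannot be uniformly approximated by quasiconformal embeddings, and in particular by smooth ones. The same is then true of its restriction to a slightly smaller ball. By the generalized Schoenflies theorem, that restriction extends to a homeomorphism of $\R^4$. This homeomorphism has no decomposition.
\end{proof}

\section{Conclusion}

The decomposition of a matrix into boundedly many triangular factors extends to all homeomorphisms of $\R^n$ precisely when $n\neq2,4$. Our proof is an existence proof, and it gives no regularity of the factors beyond continuity. Several questions remain. Can the number of triangular factors be made independent of $n$? Does Corollary~\ref{cor:net} hold at width $n$, with invertible activations, when $n\neq2,4$? Does a bi-Lipschitz map have a decomposition of bounded length with bi-Lipschitz factors?

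\end{document}
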